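# A Short Proof of the Bahadur Representation for Guided Local Polynomial Quantile Regression

Claude

*Autonomous unpublished manuscript*

---

We give a short proof of the pointwise Bahadur representation of El Ghouch and Genton (2009) for local polynomial quantile regression with an estimated parametric guide. The score is expanded only at fixed arguments, and the law of cosines carries the expansion over to the estimator. No uniform approximation of the score or the criterion is needed, so neither chaining nor the convexity lemma is used. We assume strong mixing with $\sum_t\sqrt{\alpha(t)}<\infty$, local smoothness and density conditions, a consistent pilot estimate, and a guide whose $(p+1)$th derivative is jointly continuous in the covariate and the parameter. These conditions follow from those used in the original proof, and the original bandwidth restriction $h_n=O(n^{-1/(2p+3)})$ is removed. When the pair densities of the covariate are locally bounded uniformly over all lags, we also prove asymptotic normality, without blocking.

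KEY WORDS: Bahadur representation; Minty's inequality; Monotone score; Parametric start; Strong mixing.

---

## 1. INTRODUCTION

A regression quantile (Koenker and Bassett 1978) has no closed form, and its estimating function is discontinuous. Its large-sample behavior is therefore usually derived from a Bahadur representation, which replaces the estimator by a weighted sum of centered indicators. El Ghouch and Genton (2009), hereafter EG, obtained such a representation for a local polynomial fit guided by a possibly misspecified parametric model. Their Theorem 1 shows that the guide changes the leading bias and leaves the leading stochastic term alone. A proof must deal with a nonsmooth loss, dependent observations, and a guide estimated from those same observations.

### 1.1 Proofs Through Uniform Approximation

Two methods are standard. The first linearizes the score uniformly on compact sets. EG do this by the chaining method of Bickel (1975), applied once for the estimated guide and once for the local coefficients. They then use a lemma of Ruppert and Carroll (1980) to show that the estimator nearly solves the score equation, and a lemma of Koenker and Zhao (1996) to invert that equation.

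The second method, the simplest that we know of in the literature, works with the convex criterion (Pollard 1991; Hjort and Pollard 1993). The criterion is expanded at fixed arguments, usually through the identity of Knight (1998). The convexity lemma makes this expansion uniform on compact sets, and a further lemma compares the minimizers. Fan, Hu, and Truong (1994) used convexity for unguided local linear fits, and the method remains in use (Brunel 2025; Khan and Tamer 2026). Chiang et al. (2026) begin, as we do, with the score at finitely many fixed points, but then return to the criterion and its uniform convergence. Uniform methods can also deliver more than is asked for here. For unguided fits, Kong, Linton, and Xia (2010) and Guerre and Sabbah (2012) give remainder rates that are uniform in the design point.

### 1.2 A Proof From Fixed Arguments

For the theorem of EG, the uniform approximation can be left out. Our proof has three steps.

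1. At every argument, the score makes a nonobtuse angle with the direction toward the estimator. This is inequality (2).
2. At each fixed argument, a Newton step along the score lands within $o_p(1)$ of the claimed linear approximation. This is a mean and variance calculation (Lemma 2).
3. By the law of cosines, these two facts force the estimator to be within $o_p(1)$ of that approximation (Lemma 1).

Step 2 is the pointwise calculation that the convexity method also needs, without the integration in Knight's identity. Step 3 takes one paragraph and replaces both the convexity lemma and the comparison of minimizers. It uses a finite set of arguments, but nothing has to be estimated between them. We need no preliminary rate for the estimator and no count of zero residuals. The estimated guide is removed by one application of Markov's inequality. Beyond elementary calculus and probability, we quote only the covariance inequality for bounded mixing variables.

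The ingredients have precedents. Testing a monotonicity inequality at a point between two candidate solutions is the device of Minty (1962). Restricting a random argument to finitely many values is Le Cam's discretization (see van der Vaart 1998, sec. 5.7). For a sample quantile, Ghosh (1971) derived the weak Bahadur representation from fixed arguments, and Lemma 1 can be viewed as a vector form of his reasoning. That monotonicity makes pointwise linearity sufficient is also known in several dimensions, by way of uniform linearity (Brown 1985; Ritov 1987). Our contribution is the direct argument and its application to the guided estimator. For asymptotic normality, we use the characteristic function form of Lindeberg's method (Bardet et al. 2008, lemma 3), with a telescoping step of the kind used by Dedecker (1998) and El Machkouri (2011).

Section 2 recalls the estimator and derives the basic inequality. Section 3 states the results and relates our assumptions to those of EG, whose conditions on the guide need some care in reading. The Appendix contains the proofs.

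## 2. THE GUIDED ESTIMATOR AND ITS SCORE

Let $(X_i,Y_i)$, $i=1,\dots,n$, be observations of a pair of real variables $(X,Y)$. For $\pi\in(0,1)$, let $Q_\pi(u)$ be the $\pi$-quantile of $Y$ given $X=u$. Fix an interior point $x$ of the support of $X$ and an integer $p\ge0$. The target is $\boldsymbol\beta=(\beta_0,\dots,\beta_p)^T$, where $\beta_j=Q_\pi^{(j)}(x)/j!$. For a kernel $K\ge0$ and a bandwidth $h=h_n$, put

$$
U_i=\frac{X_i-x}{h},\qquad K_i=K(U_i),\qquad \mathbf z(u)=(1,u,\dots,u^p)^T,\qquad \mathbf Z_i=\mathbf z(U_i),
$$

and $\mathbf H_n=\operatorname{diag}(1,h,\dots,h^p)$.

The guide is a parametric family $q_\pi(u,\theta)$, $\theta\in\Theta\subset\mathbb R^d$, together with an estimate $\hat\theta$. Superscripts on $q_\pi$ denote derivatives in $u$. Its Taylor remainder at $x$ is

$$
r_i(\theta)=q_\pi(X_i,\theta)-\sum_{j=0}^p\frac{q_\pi^{(j)}(x,\theta)}{j!}(X_i-x)^j .
$$

Write $\psi_\pi(t)=\pi-I(t<0)$, so that the check loss is $\varphi_\pi(t)=t\psi_\pi(t)$. The guided estimator $\hat{\boldsymbol\beta}$ is any measurable minimizer over $\mathbf b\in\mathbb R^{p+1}$ of

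$$
L_n(\mathbf b)=\sum_{i=1}^n\varphi_\pi(R_i(\mathbf b))K_i,\qquad R_i(\mathbf b)=Y_i-r_i(\hat\theta)-\mathbf Z_i^T\mathbf H_n\mathbf b. \tag{1}
$$

We measure errors on the scale $s=s_n=a_n+h^{p+1}$, where $a_n=(nh)^{-1/2}$. The rescaled error and the rescaled score are

$$
\hat{\mathbf v}_n=s^{-1}\mathbf H_n(\hat{\boldsymbol\beta}-\boldsymbol\beta),\qquad
\mathbf S_n(\mathbf v)=\frac1{nhs}\sum_{i=1}^n\psi_\pi\big(R_i(\boldsymbol\beta+s\mathbf H_n^{-1}\mathbf v)\big)\mathbf Z_iK_i .
$$

Because $\varphi_\pi(t')=\max\{\pi t',(\pi-1)t'\}\ge\psi_\pi(t)t'$, we have $\varphi_\pi(t)-\varphi_\pi(t')\le\psi_\pi(t)(t-t')$ for all $t,t'$. Take $t=R_i(\mathbf b)$ and $t'=R_i(\hat{\boldsymbol\beta})$ with $\mathbf b=\boldsymbol\beta+s\mathbf H_n^{-1}\mathbf v$, so that $t-t'=s\mathbf Z_i^T(\hat{\mathbf v}_n-\mathbf v)$. Summing with weights $K_i$ and using $L_n(\mathbf b)\ge L_n(\hat{\boldsymbol\beta})$ gives

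$$
\mathbf S_n(\mathbf v)^T(\hat{\mathbf v}_n-\mathbf v)\ge0\qquad\text{for every }\mathbf v\in\mathbb R^{p+1}. \tag{2}
$$

*Remark 1.* Inequality (2) is Minty's form of the optimality condition, and it is the only property of $\hat{\boldsymbol\beta}$ that we use. The score is never evaluated at the estimator, so ties and multiple minimizers need no special treatment.

## 3. ASYMPTOTIC THEORY

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be strictly stationary, and let $\mathcal F_k^l$ be the $\sigma$-field generated by the pairs with $k\le t\le l$. The strong mixing coefficients are

$$
\alpha(t)=\sup\big\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_t^\infty\big\}.
$$

The pair $(X,Y)$ has density $f(u,y)=f_0(u)f_u(y)$, where $f_0$ is the density of $X$ and $f_u$ is the conditional density of $Y$ given $X=u$. Set $f_*=f(x,Q_\pi(x))$ and

$$
\boldsymbol\Lambda=\int\mathbf z\mathbf z^TK,\qquad
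\boldsymbol\Omega=\int\mathbf z\mathbf z^TK^2,\qquad
\tilde{\mathbf u}=\int u^{p+1}\mathbf z(u)K(u)\,du .
$$

Throughout, $h\to0$ and $nh\to\infty$.

*Assumptions (A).*

(A1) For some $\theta^*\in\Theta$, $\hat\theta\to\theta^*$ in probability. The derivative $q_\pi^{(p+1)}(u,\theta)$ exists for $(u,\theta)$ near $(x,\theta^*)$ and is jointly continuous at that point.

(A2.a) $\sum_{t\ge1}\sqrt{\alpha(t)}<\infty$.

(A2.b) For some $j_*\ge1$ and some neighborhood $J$ of $x$, the densities of $(X_1,X_{1+j})$, $j\ge j_*$, have a common bound on $J\times J$.

(A3.a) $Q_\pi^{(p+1)}$ exists near $x$ and is continuous at $x$.

(A3.b) $f_0$ is continuous at $x$, the map $(u,y)\mapsto f_u(y)$ is continuous at $(x,Q_\pi(x))$, and $f_*>0$.

(A4) $K$ is a bounded probability density that vanishes outside $[-1,1]$.

The mixing rate used by EG, $\alpha(t)=O(t^{-\iota})$ with $\iota>2$, implies (A2.a). Conditions (A2.b), (A3.a), and (A3.b) are theirs. We do not need their Lipschitz condition on $f_0'$ or the symmetry of $K$. Condition (A1) is discussed in Remark 2. The matrix $\boldsymbol\Lambda$ is positive definite, because a nonzero polynomial has only finitely many zeros.

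Let $\Delta=Q_\pi^{(p+1)}(x)-q_\pi^{(p+1)}(x,\theta^*)$ and $e_i=\pi-I(Y_i<Q_\pi(X_i))$.

*Theorem 1.* If Assumptions (A) hold, then

$$
\mathbf H_n(\hat{\boldsymbol\beta}-\boldsymbol\beta)-\frac{h^{p+1}\Delta}{(p+1)!}\boldsymbol\Lambda^{-1}\tilde{\mathbf u}
=\frac{a_n^2}{f_*}\boldsymbol\Lambda^{-1}\sum_{i=1}^ne_i\mathbf Z_iK_i+o_p(a_n+h^{p+1}). \tag{3}
$$

EG assume $h=O(n^{-1/(2p+3)})$ and $\hat\theta-\theta^*=O_p(\delta_n)$ with $\delta_n\to0$. They obtain (3) with the remainder $o_p(a_n)+h^{p+1}\{O_p(\delta_n)+o_p(1)\}$, which is of the same order as ours. Theorem 1 thus gives their conclusion without their restriction on the bandwidth.

The limit law follows from (3) and a central limit theorem for its leading sum.

*Theorem 2.* If Assumptions (A) hold with $j_*=1$, then

$$
\sqrt{nh}\left\{\mathbf H_n(\hat{\boldsymbol\beta}-\boldsymbol\beta)-\frac{h^{p+1}\Delta}{(p+1)!}\boldsymbol\Lambda^{-1}\tilde{\mathbf u}+o_p(h^{p+1})\right\}
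\xrightarrow{\mathcal L}\mathcal N_{p+1}\big(\mathbf 0,\sigma_\pi^2(x)\boldsymbol\Lambda^{-1}\boldsymbol\Omega\boldsymbol\Lambda^{-1}\big),
$$

where $\sigma_\pi^2(x)=\pi(1-\pi)/\{f_x^2(Q_\pi(x))f_0(x)\}$. When $h=O(n^{-1/(2p+3)})$, the term $o_p(h^{p+1})$ may be deleted.

Taking coordinates gives the limit law of each derivative estimator $j!\hat\beta_j$, as in Corollary 1 of EG.

*Remark 2.* Condition (A1.c) of EG asks that $q_\pi^{(p+1)}(\cdot,\theta)$ be Lipschitz near $x$, with no quantifier on $\theta$. Their (A1.d) asks that $q_\pi(x,\cdot)$ be Lipschitz. In the proof of their Lemma 1, these conditions are used in the form

$$
|q_\pi^{(p+1)}(u,\theta)-q_\pi^{(p+1)}(x,\theta^*)|\le C(|u-x|+\|\theta-\theta^*\|),
$$

which gives the continuity in (A1) at once.

That continuity also follows when (A1.d) is kept as a condition on $q_\pi$ itself, provided that

- (i) it holds at each point near $x$, and
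- (ii) the Lipschitz constant in (A1.c) does not depend on $\theta$.

Indeed, for small $t>0$, the difference quotient

$$
t^{-(p+1)}\sum_{k=0}^{p+1}(-1)^{p+1-k}\binom{p+1}{k}q_\pi(x+kt,\theta)
$$

is continuous in $\theta$ by (i). By the mean value theorem for differences, it equals $q_\pi^{(p+1)}(\bar u,\theta)$ for some $\bar u\in[x,x+(p+1)t]$. By (ii), it therefore tends to $q_\pi^{(p+1)}(x,\theta)$ uniformly in $\theta$ as $t\to0$. This limit is thus continuous in $\theta$, and (ii) then gives joint continuity.

*Remark 3.* If the conditions of EG are read so weakly that either (i) or (ii) is dropped, then (3) can fail. Take independent data with $Q_\pi\equiv0$, and let $p=1$, $x=0$, $h=n^{-1/5}$, $\Theta=[-1,1]$, $\theta^*=0$, and $\hat\theta=h$. Define $q_\pi(u,0)=0$ and $q_\pi(u,\theta)=\theta^2m(u/\theta)$ for $\theta\ne0$.

For $m(u)=u^2$, (ii) holds and (A1.d) holds at $x$. For $m(u)=u^4/(1+u^4)$, (i) holds and (A1.c) holds for each $\theta$. In both cases $\Delta=0$, $s=2h^2$, and $r_i(\hat\theta)=h^2m(U_i)$. The proof in the Appendix then applies with $g(u)=\mathbf z(u)^T\mathbf v+m(u)/2$ and $\eta_i=0$. It yields the additional term $-h^2\boldsymbol\Lambda^{-1}\int m\mathbf zK$ on the right of (3), and this term is not $o(s)$. Some uniformity in the guide must therefore be understood as part of the original theorem.

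## APPENDIX

### A.1 Proof of Theorem 1

The first lemma replaces uniform approximation. In its application, $\mathbf T_n(\mathbf v)$ is the result of a Newton step from $\mathbf v$.

*Lemma 1.* Let $\langle\cdot,\cdot\rangle$ be an inner product on $\mathbb R^{p+1}$, with norm $|\cdot|$. Let $\hat{\mathbf v}_n$, $\mathbf w_n$, and $\mathbf T_n(\mathbf v)$ be random vectors. Suppose that $\mathbf w_n=O_p(1)$ and that, for each fixed $\mathbf v$,

$$
\mathbf T_n(\mathbf v)=\mathbf w_n+o_p(1)\qquad\text{and}\qquad\langle\mathbf T_n(\mathbf v)-\mathbf v,\ \hat{\mathbf v}_n-\mathbf v\rangle\ge0 .
$$

Then $\hat{\mathbf v}_n=\mathbf w_n+o_p(1)$.

*Proof.* Fix $M,\tau>0$ and a finite set $G$ that comes within $\tau$ of every point of norm at most $M+4\tau$. Put $\ell=|\hat{\mathbf v}_n-\mathbf w_n|$. Suppose that $|\mathbf w_n|\le M$, that $\max_{\mathbf v\in G}|\mathbf T_n(\mathbf v)-\mathbf w_n|\le\tau$, and that $\ell>4\tau$. Move a distance $4\tau$ from $\mathbf w_n$ toward $\hat{\mathbf v}_n$, and choose $\mathbf v\in G$ within $\tau$ of the point reached. Then

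$$
|\mathbf T_n(\mathbf v)-\mathbf v|\le6\tau,\qquad|\hat{\mathbf v}_n-\mathbf v|\le\ell-3\tau,\qquad|\hat{\mathbf v}_n-\mathbf T_n(\mathbf v)|\ge\ell-\tau .
$$

The angle at $\mathbf v$ is not obtuse, so the law of cosines gives $(\ell-\tau)^2\le(6\tau)^2+(\ell-3\tau)^2$, that is, $\ell\le11\tau$. Since $G$ is finite, it follows that $\limsup_nP(\ell>11\tau)\le\limsup_nP(|\mathbf w_n|>M)$. Now let $M\to\infty$. ∎

Dependence enters through one covariance bound. From here on, $n$ is large and $C$ denotes constants that do not depend on $n$. We use Billingsley's inequality (Bosq 1998, corollary 1.1): if the bounded real variables $A$ and $B$ are measurable with respect to $\mathcal F_{-\infty}^i$ and $\mathcal F_{i+j}^\infty$, respectively, then

$$
|\operatorname{Cov}(A,B)|\le4\alpha(j)\|A\|_\infty\|B\|_\infty .
$$

For complex variables, with $\operatorname{Cov}(A,B)=\mathbb E(AB)-\mathbb EA\,\mathbb EB$, splitting into real and imaginary parts gives the same bound with 16 in place of 4.

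Let $N_i=I(|U_i|\le1)$. If, in addition, $|A|\le N_i$, $|B|\le N_{i+j}$, and $j\ge j_*$, then (A2.b) and (A3.b) give $|\operatorname{Cov}(A,B)|\le\mathbb E(N_iN_{i+j})+(\mathbb EN_1)^2\le Ch^2$. Hence

$$
|\operatorname{Cov}(A,B)|\le C\min\{h^2,\alpha(j)\}. \tag{A.1}
$$

Put $\rho_n=h^{-1}\sum_{j\ge1}\min\{h^2,\alpha(j)\}$. The $j$th term of $\rho_n$ is at most $\min\{h,\sqrt{\alpha(j)}\}$, so $\rho_n\to0$ by (A2.a) and dominated convergence.

Now let $\xi_i=\xi^{(n)}(X_i,Y_i)$ be real, with $|\xi_i|\le CN_i$. Bound the covariances at lags below $j_*$ by $\mathbb E\xi_1^2$, and the others by (A.1). Since $nhs^2\ge1$, we obtain

$$
\operatorname{Var}\Big(\frac1{nhs}\sum_{i=1}^n\xi_i\Big)\le\frac{2j_*n\,\mathbb E\xi_1^2+Cnh\rho_n}{(nhs)^2}\le C\big(h^{-1}\mathbb E\xi_1^2+\rho_n\big). \tag{A.2}
$$

We can now expand the score. Define

$$
\mathbf W_n=\frac1{nhs}\sum_{i=1}^ne_i\mathbf Z_iK_i,\qquad c_n=\frac{h^{p+1}\Delta}{s\,(p+1)!}.
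$$

The sequence $c_n$ is bounded, because $h^{p+1}\le s$.

*Lemma 2.* Under Assumptions (A), $\mathbf W_n=O_p(1)$ and, for each fixed $\mathbf v$,

$$
\mathbf S_n(\mathbf v)=\mathbf W_n-f_*(\boldsymbol\Lambda\mathbf v-c_n\tilde{\mathbf u})+o_p(1).
$$

*Proof.* By (A4), $\|\mathbf Z_iK_i\|\le CN_i$. The conditional law of $Y_i$ is continuous, so $\mathbb E(e_i\mid X_i)=0$. Since $\mathbb EN_1=O(h)$, (A.2) shows that $\mathbf W_n=O_p(1)$.

Let $\varepsilon_i=\{Y_i-Q_\pi(X_i)\}/s$. By (A3.a) and (A3.b), the density of $(U_i,\varepsilon_i)$ at $(u,t)$ is

$$
hs\,f\big(x+hu,\,Q_\pi(x+hu)+st\big)=hs\{f_*+o(1)\}, \tag{A.3}
$$

uniformly on bounded sets. Apply Taylor's theorem, with Lagrange's remainder, to $Q_\pi-q_\pi(\cdot,\hat\theta)$. By (A1), (A3.a), and $h^{p+1}\le s$,

$$
Q_\pi(X_i)-\mathbf Z_i^T\mathbf H_n\boldsymbol\beta-r_i(\hat\theta)=s\,(c_nU_i^{p+1}-\eta_i),\qquad\text{where }\max_{i\le n}N_i|\eta_i|=o_p(1).
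$$

Put $g(u)=\mathbf z(u)^T\mathbf v-c_nu^{p+1}$. This function is nonrandom and is bounded on $[-1,1]$ uniformly in $n$. The residual in $\mathbf S_n(\mathbf v)$ equals $s\{\varepsilon_i-g(U_i)-\eta_i\}$, so

$$
\mathbf W_n-\mathbf S_n(\mathbf v)=\frac1{nhs}\sum_{i=1}^n\big[I(\varepsilon_i<g(U_i)+\eta_i)-I(\varepsilon_i<0)\big]\mathbf Z_iK_i .
$$

Let $\mathbf D_n$ be the right side with every $\eta_i$ replaced by 0. By (A.3),

$$
\mathbb E\mathbf D_n=\int_{-1}^1\mathbf z(u)K(u)\int_0^{g(u)}\{f_*+o(1)\}\,dt\,du=f_*(\boldsymbol\Lambda\mathbf v-c_n\tilde{\mathbf u})+o(1).
$$

A summand of $\mathbf D_n$ vanishes unless $|U_i|\le1$ and $|\varepsilon_i|\le|g(U_i)|$, an event of probability $O(hs)$. By (A.2), each coordinate of $\mathbf D_n$ thus has variance $O(s+\rho_n)=o(1)$.

It remains to restore the $\eta_i$. We use the same indicator bound as EG, but only at the fixed argument $\mathbf v$. Let $0<\tau<1$. With probability tending to 1, $\max_iN_i|\eta_i|\le\tau$, and on this event

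$$
\|\mathbf W_n-\mathbf S_n(\mathbf v)-\mathbf D_n\|\le\frac C{nhs}\sum_{i=1}^nN_i\,I\big(|\varepsilon_i-g(U_i)|\le\tau\big).
$$

The right side does not involve $\hat\theta$. By (A.3), its mean is at most $C\tau$, with $C$ free of $\tau$. For every $\lambda>0$, Markov's inequality gives

$$
\limsup_nP\big(\|\mathbf W_n-\mathbf S_n(\mathbf v)-\mathbf D_n\|>\lambda\big)\le C\tau/\lambda .
$$

Letting $\tau\to0$ proves the lemma. ∎

To deduce Theorem 1, take $\langle\mathbf a,\mathbf b\rangle=f_*\mathbf a^T\boldsymbol\Lambda\mathbf b$ and

$$
\mathbf T_n(\mathbf v)=\mathbf v+(f_*\boldsymbol\Lambda)^{-1}\mathbf S_n(\mathbf v),\qquad
\mathbf w_n=(f_*\boldsymbol\Lambda)^{-1}\mathbf W_n+c_n\boldsymbol\Lambda^{-1}\tilde{\mathbf u}.
$$

Lemma 2 shows that $\mathbf w_n=O_p(1)$ and $\mathbf T_n(\mathbf v)=\mathbf w_n+o_p(1)$. The angle condition of Lemma 1 is (2). Therefore $\hat{\mathbf v}_n=\mathbf w_n+o_p(1)$, and multiplying by $s$ gives (3). ∎

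### A.2 Proof of Theorem 2

By Theorem 1 and Slutsky's lemma, it is enough to show that $a_n\sum_ke_k\mathbf Z_kK_k$ converges in law to $\mathcal N_{p+1}(\mathbf 0,\pi(1-\pi)f_0(x)\boldsymbol\Omega)$.

Fix $\mathbf t\in\mathbb R^{p+1}$ and put $\xi_k=a_ne_k\mathbf t^T\mathbf Z_kK_k$. Then $\mathbb E\xi_k=0$ and $|\xi_k|\le Ca_nN_k$. Since $\mathbb E(e_k^2\mid X_k)=\pi(1-\pi)$,

$$
n\mathbb E\xi_1^2\to\omega^2:=\pi(1-\pi)f_0(x)\,\mathbf t^T\boldsymbol\Omega\mathbf t,\qquad n\mathbb E|\xi_1|^3=O(a_n)\to0 .
$$

With $\mathrm i$ the imaginary unit, $\gamma_n=\mathbb E\exp(\mathrm i\xi_1)$ therefore equals $1-\omega^2/(2n)+o(1/n)$. Hence $\gamma_n^n\to\exp(-\omega^2/2)$.

Let $\Phi_0=1$ and $\Phi_k=\exp\{\mathrm i(\xi_1+\dots+\xi_k)\}$. Telescoping $\Phi_{k-1}$ gives

$$
\mathbb E\Phi_k-\gamma_n\mathbb E\Phi_{k-1}=\operatorname{Cov}\big(\Phi_{k-1},\exp(\mathrm i\xi_k)\big)=\sum_{l=1}^{k-1}\operatorname{Cov}\big(\Phi_l-\Phi_{l-1},\ \exp(\mathrm i\xi_k)-1\big).
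$$

The increment $\Phi_l-\Phi_{l-1}$ is $\mathcal F_{-\infty}^l$-measurable and has modulus at most $Ca_nN_l$. Likewise, $|\exp(\mathrm i\xi_k)-1|\le Ca_nN_k$. Because $j_*=1$, (A.1) applies at every lag, so the last sum has modulus at most $Ca_n^2h\rho_n=C\rho_n/n$. As $|\gamma_n|\le1$, iterating over $k=1,\dots,n$ yields

$$
|\mathbb E\Phi_n-\gamma_n^n|\le C\rho_n\to0 .
$$

Lévy's continuity theorem now gives the required convergence. Finally, if $h=O(n^{-1/(2p+3)})$, then $\sqrt{nh}\,h^{p+1}=O(1)$, so the term $o_p(h^{p+1})$ does not affect the limit. ∎
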